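# Convergence Limits of Coordinator-Free Splitting for Networked Convex-Concave Games with Global Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Xiao, and Hou proposed a coordinator-free Douglas-Rachford algorithm for two-team games on networks and left its convergence rate open. We determine how fast parameter tuning can make this algorithm, in the worst case over consensus graphs of radius $D$. We assume smooth, strongly convex-concave payoffs with condition number $\kappa$, dependency graphs of bounded out-degree, and global equality constraints with condition number $\gamma$. On every graph, edge weights that decrease geometrically along a spanning tree give linear convergence with time constant $O\big(\kappa\gamma D+D^2/\ln^2(e+D/(\kappa\gamma))\big)$ and a polynomial prefactor. When $\kappa$, $\gamma$, and $D$ exceed absolute constants, this is optimal, including the logarithm. We construct one quadratic game on a tree for which no constant step sizes, weights, and relaxation give a time constant of smaller order, even with a prefactor $e^{\sqrt m}$, where $m$ is the number of nodes. With equal edge weights and fixed $\kappa,\gamma$, the same construction forces a time constant $\Omega(D^4/\ln^4D)$. Restarted anchoring lowers the time constant to $O(\kappa\gamma D)$, which is optimal among span methods.**

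***Index Terms*—Convex-concave games, coupling constraints, Douglas-Rachford splitting, lower bounds, weight design.**

## I. INTRODUCTION

Global resource constraints arise in many games and allocation problems on networks. A common way to enforce them without a coordinator is to keep a copy of the multiplier at each node and to drive the copies to agreement through a graph Laplacian [1]–[3]. Hu, Xiao, and Hou [1] combine this device with preconditioned Douglas-Rachford splitting for zero-sum games between two teams. Their Algorithm 3, called the *coordinator-free algorithm* below, converges whenever its preconditioner is positive definite. They leave open how its rate depends on the payoffs and the network.

This paper studies the best rate that the algorithm can attain. Besides a relaxation and a primal step size, the algorithm has separate step sizes at every node and a weight on every edge. A lower bound must therefore cover a large family of nonnormal iterations.

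Existing results do not settle the question. The tight Douglas-Rachford rates in [4] require one of the two operators to be strongly monotone, which fails here because of the multipliers. Linear convergence of gradient-type schemes for games with equality constraints is proved in [5]. The closest work is [6], which builds on [7] and treats minimization of separable costs under coupling constraints. In our notation, its optimal communication complexity is of order $\gamma\sqrt{\kappa\chi}$ per digit of accuracy, where $\chi$ is the ratio of the extreme nonzero Laplacian eigenvalues. That result concerns a different algorithm, one team, and a given Laplacian.

Weight design usually aims at a small $\chi$ [8]. Our weights can make $\chi$ exponentially large. Together with suitable node step sizes, they make the Laplacian act as a first-order difference on a spanning tree. We also enlarge the node masses toward the root of this tree. The latter idea was used in [9] to obtain spectral gaps of order $D^{-2}$ for Markov chains, and an additional exponential tilt gives our logarithmic gain.

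To state the results, define for $p\in\{1,2\}$

$$\Psi_p:=\kappa\gamma D^p+\frac{D^{2p}}{\ln^{2p}\big(e+D^p/(\kappa\gamma)\big)}. \tag{1}$$

For the smooth, strongly convex-concave games of Assumption 1, our contributions are as follows.

1. An explicit tuning has time constant $O(\Psi_1)$ on every graph of radius $D$ (Theorem 1).
2. On one game on a large tree, every constant tuning has time constant $\Omega(\Psi_1)$, and every tuning with equal edge weights has time constant $\Omega(\Psi_2)$ (Theorem 2). Equal weights are the choice made in the experiments of [1]. These bounds allow any prefactor up to $e^{\sqrt m}$ and require $\kappa,\gamma,D$ to exceed absolute constants.
3. Restarted anchoring removes the second term of $\Psi_1$, and no span method improves the first (Theorem 3).

In particular, for $D=O(\kappa\gamma)$ the unmodified algorithm attains the optimal worst-case order once it is retuned. The third contribution adapts known techniques. The first two are the main results.

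Section II describes the games and the algorithm. Sections III and IV prove the upper and lower bounds. Section V considers other algorithms, and Section VI concludes.

## II. THE GAMES AND THE ALGORITHM

### A. Game Formulation

Node $i\in[m]$ holds a variable $x_i$ of the minimizing team and a variable $y_i$ of the maximizing team. Its payoff $K_i$ may also depend on variables of other nodes. We seek a saddle point of $\sum_iK_i$ subject to

$$\textstyle\sum_i(F_ix_i-c_i)=0,\qquad \sum_i(G_iy_i-d_i)=0.$$

One of these two constraints may be absent. There are no other constraints. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** *Let $\kappa,\gamma\ge1$ and $\mu=1/\kappa$.*

*(i) Each $K_i$ has a $1$-Lipschitz gradient, and $K_i-\frac\mu2(|x_i|^2-|y_i|^2)$ is convex-concave.*

*(ii) Each $x_i$ and each $y_i$ enters at most $\Delta$ payoffs other than $K_i$.*

*(iii) $\|F_i\|\le1$ for all $i$, and $\frac1m\sum_iF_iF_i^T\succeq\gamma^{-2}I$. The same holds for the $G_i$.*

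As in [1], each node keeps copies of the variables that it needs. Let $s$ collect all variables and copies. Let $\mathcal A$ be the subspace on which the copies agree with the originals, and let $\Pi$ be the orthogonal projection onto $\mathcal A$. The payoff is separable in $s$. Its saddle gradient $\mathcal T(s)$, the gradient with the sign of the $y$-part reversed, is monotone and $1$-Lipschitz. Write $Es-b$ for the vector of local residuals $(F_ix_i-c_i,\,G_iy_i-d_i)$.

The consensus graph is connected and has radius at most $D$, so some node is within $D$ hops of all others. Let $W$ be the Laplacian of a connected spanning subgraph with positive edge weights. It acts blockwise on vector-valued node variables. A *solution* is a triple $z^\circ=(s^*,u^*,\lambda^*)$ with

$$s^*\in\mathcal A,\quad \mathcal T(s^*)+E^T\lambda^*\in\mathcal A^\perp,\quad W\lambda^*=0,\quad Es^*-b+Wu^*=0.$$

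Strong convexity-concavity and the full row rank of the constraints imply that a solution exists. The parts $s^*$ and $\lambda^*$ are unique, and $u^*$ is unique up to $\ker W$.

### B. The Coordinator-Free Algorithm

Let $\rho>0$, and let $\delta=\operatorname{diag}(\delta_i)$ and $\epsilon=\operatorname{diag}(\epsilon_i)$ be positive. Define $J_j(s,u,\lambda)=(s',u',\lambda')$ by

$$\begin{aligned}\lambda'&=\lambda+\delta(Es-b+Wu),\\ u'&=u-\epsilon W(2\lambda'-\lambda),\\ s'&=\mathcal P_j\big(s-\rho E^T(2\lambda'-\lambda)\big),\end{aligned}\tag{2}$$

where $\mathcal P_1=(I+2\rho\mathcal T)^{-1}$ and $\mathcal P_2=\Pi$. For $\alpha\in(0,1)$, the algorithm is

$$\bar z^k=J_2z^k,\qquad \hat z^k=J_1(2\bar z^k-z^k),\qquad z^{k+1}=z^k+2\alpha(\hat z^k-\bar z^k). \tag{3}$$

These are equations (24)–(25) of [1]. Our $\lambda$ is their $(\eta,-\xi)$, and our $u$ is their $(u,v)$. In [1] the two constraints may have different step sizes. Our upper bounds do not need this freedom, and our lower bounds involve only the $x$-constraint.

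A *tuning* is a choice of $(\alpha,\rho,\delta,\epsilon,W)$, constant in time. We often use the *scaled coordinates* $(\rho^{-1/2}s,\epsilon^{-1/2}u,\delta^{-1/2}\lambda)$, in which we write $z=(\mathbf p,\lambda)$ with $\mathbf p=(s,u)$. Set

$$B=\sqrt\rho\,\delta^{1/2}E,\quad C=\delta^{1/2}W\epsilon^{1/2},\quad M=[B\ \ C],$$

$$P=\begin{bmatrix}I&M^T\\M&I\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&M^T\\-M&0\end{bmatrix}.$$

The convergence condition of [1] is $P\succ0$. Under it, $J_1$, $J_2$, and the map $z^k\mapsto z^{k+1}$ are nonexpansive in $\|\cdot\|_P$ [1, Sec. III].

### C. The Measure of Speed

The $P$-norm changes with the tuning, so we compare tunings in the original coordinates. Define the initial error

$$R=|s^0-s^*|+|\lambda^0-\lambda^*|+|Wu^0+Es^*-b|+|\mathcal T(s^*)|+|\lambda^*|.$$

The last two terms appear because a fixed point of (3) is in general displaced from the solution. When $u^0=0$, $R$ is independent of the tuning.

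**Definition 1.** *A tuning has the* guarantee $(A,T)$ *on a game if, from every initial point,*

$$|\bar s^k-s^*|\le Ae^{-k/T}R\qquad\text{for all }k\ge0.$$

*We call $T$ the* time constant *and $A$ the* prefactor.

Only the decision variables appear on the left. The guarantee gives relative accuracy $\varepsilon$ after $T\ln(A/\varepsilon)$ iterations.

We put $\pi_i=1/\delta_i$ and $\bar\pi=\frac1m\sum_i\pi_i$. For an unscaled multiplier $\lambda$, define

$$|\lambda|_\pi^2=\sum_i\pi_i|\lambda_i|^2,\qquad \mathcal E(\lambda)=\sum_i\epsilon_i|(W\lambda)_i|^2.$$

If $f=\delta^{-1/2}\lambda$, then $|f|^2=|\lambda|_\pi^2$ and $|C^Tf|^2=\mathcal E(\lambda)$.

## III. UPPER BOUNDS

In this section, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\alpha$ and $\Delta$.

### A. A Rate for General Parameters

Let $\omega$ be the smallest nonzero singular value of $C$. Suppose that

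$$\rho\le1,\qquad \rho\delta_{\max}\le\tfrac18,\qquad \|C\|^2\le\tfrac18. \tag{4}$$

Then $\|M\|\le\frac12$ and $\frac12I\preceq P\preceq\frac32I$. Define

$$T_0=\frac\kappa\rho+\frac{\kappa\delta_{\max}}{\omega^2}+\kappa\gamma^2\bar\pi .$$

We work in scaled coordinates. The component of $u$ in $\ker C$ is unchanged by (2) and (3). Choose the solution $z^\circ$ that has the same component as $z^0$. The point

$$z^*=z^\circ-P^{-1}\big(\sqrt\rho\,(2\mathcal T(s^*)+E^T\lambda^*),0,0\big), \tag{5}$$

where $s^*,\lambda^*$ are unscaled, satisfies $J_2z^*=z^\circ=J_1(2z^\circ-z^*)$. It is therefore a fixed point of (3).

For the rest of this subsection, $z,\bar z,\hat z$ denote the errors $z^k-z^*$, $\bar z^k-z^\circ$, $\hat z^k-z^\circ$. Let $d=\hat z-\bar z$. Equations (2) and (3) give

$$P(z-\bar z)=\Sigma\bar z+(r,0),\qquad P(2\bar z-z-\hat z)=\Sigma\hat z+(q,0). \tag{6}$$

Here $r$ and $q$ have only $s$-components, $r\in\mathcal A^\perp$, and $q=2\sqrt\rho\,[\mathcal T(s^*+\sqrt\rho\,\hat s)-\mathcal T(s^*)]$. Moreover, $\bar s\in\mathcal A$ and $\bar u\perp\ker C$.

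Let $\Pi_0$ project orthogonally onto $\ker C^T$, and put $\Gamma=\Pi B^T\Pi_0$. A vector in $\ker C^T$ has the form $\delta^{-1/2}(\mathbf 1\otimes v)$ and squared norm $m\bar\pi|v|^2$. By Assumption 1, its image under $\Gamma$ has squared norm at least $\rho m|v|^2/((1+\Delta)\gamma^2)$. Hence

$$\Gamma^\dagger\Gamma=\Pi_0,\qquad\|\Gamma^\dagger\|\le\frac1\sigma,\qquad\sigma^2:=\frac{\rho}{(1+\Delta)\gamma^2\bar\pi}.$$

Set $X=(1+\|B\|/\omega)/\sqrt{\rho\mu}$ and $X'=\sqrt{\rho/\mu}\,/\sigma$. Then $X^2+X'^2\lesssim T_0$.

**Lemma 1.** *Let $\mathsf e^2:=-\langle z,d\rangle_P$. Then $\mathsf e^2\ge\|d\|_P^2$, and*

$$|\bar s|\lesssim\mathsf e/\sqrt{\rho\mu},\qquad |q|\lesssim\sqrt{\rho/\mu}\;\mathsf e, \tag{7a}$$

$$|z|\lesssim|\lambda|+X\mathsf e+|d|/\omega, \tag{7b}$$

$$|\Pi_0\bar\lambda-\lambda|\le\tfrac14|\lambda|+O(X\mathsf e+|d|/\omega), \tag{7c}$$

$$2\Gamma\bar\lambda=\Lambda d-\Pi q,\qquad \Pi_0d_\lambda=2\Gamma^T\bar s, \tag{7d}$$

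*where $\Lambda$ is a fixed matrix with $\|\Lambda\|\lesssim\sqrt{\rho\mu}\,X$.*

*Proof.* Pair the two equations in (6) with $\bar z$ and $\hat z$, and add. This gives $\mathsf e^2=\|d\|_P^2+\langle q,\hat s\rangle$. Let the subscript "own" select the original variables from $s$. Assumption 1 gives

$$\langle q,\hat s\rangle\ge2\rho\mu|\hat s_{\rm own}|^2,\qquad|\bar s|^2\le(1+\Delta)|\bar s_{\rm own}|^2,\qquad|q|\le2\rho|\hat s|.$$

Together with $|\hat s-\bar s|\le|d|$, these prove (7a).

Written in components, (6) yields

$$\bar\lambda=\lambda+M\mathbf p,\qquad d_\lambda=2M\bar{\mathbf p}, \tag{8a}$$

$$\mathbf p=\bar{\mathbf p}-d_{\mathbf p}-q-M^T(\lambda+2d_\lambda), \tag{8b}$$

$$2M^T\bar\lambda+r+q=-d_{\mathbf p}-2M^Td_\lambda=:(L_sd,\,L_ud). \tag{8c}$$

By (8a), $\omega|\bar u|\le|C\bar u|\le|d|+\|B\||\bar s|$. Now (8b) gives (7b).

Substituting (8b) into (8a) gives $\bar\lambda-\lambda=-MM^T\lambda+O(|d|+|q|)$. The $u$-row of (8c) gives $2(I-\Pi_0)\bar\lambda=(C^T)^\dagger L_ud$. These two relations prove (7c).

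Applying $\Pi$ to the $s$-row of (8c) gives the first identity in (7d), with $\Lambda=\Pi L_s-\Pi B^T(C^T)^\dagger L_u$. The second follows from (8a) and $\Pi_0C=0$. □

**Proposition 1.** *Under Assumption 1 and (4), the algorithm has a guarantee with $T\lesssim T_0+\omega^{-2}$ and $A\lesssim\sqrt{mT_0}+1/\omega$. In addition, the error at every step satisfies*

$$|z|\lesssim(T_0+1/\omega)\,|d|. \tag{9}$$

*Proof.* By (7d), $|\Pi_0\bar\lambda|\lesssim XX'|d|+X'\mathsf e$. Hence (7b) and (7c) give

$$|z|\lesssim(X+X')\mathsf e+(XX'+1/\omega)|d|.$$

Since $\mathsf e^2\lesssim|z||d|$, this proves (9).

For the rate we use summation by parts, a discrete form of the cross terms used in hypocoercivity [10]. Normalize so that $\|z^0\|_P=1$. Since

$$\|z^k\|_P^2-\|z^{k+1}\|_P^2=4\alpha\mathsf e_k^2-4\alpha^2\|d^k\|_P^2\ge4\alpha(1-\alpha)\mathsf e_k^2,$$

the norms $\|z^k\|_P$ decrease and $\sum_k\mathsf e_k^2\lesssim1$. Fix a horizon $N$. Write $[\![v]\!]^2=\sum_{k<N}|v^k|^2$ and $\bar X=X+X'+1/\omega$.

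Let $v^k=(\Gamma^\dagger)^T\lambda^k$. Then $|v^k|\le|\lambda^k|/\sigma$. By (7d), $v^{k+1}-v^k=4\alpha\Gamma\Gamma^\dagger\bar s^k$, which has norm at most $4|\bar s^k|$. Also by (7d),

$$2\sum_{k<N}\langle\Pi_0\bar\lambda^k,\lambda^k\rangle=\frac1{2\alpha}\sum_{k<N}\langle\Lambda(z^{k+1}-z^k),v^k\rangle-\sum_{k<N}\langle\Pi q^k,v^k\rangle .$$

The last sum is $O(X'[\![\lambda]\!])$. Summation by parts bounds the first sum on the right by a constant times

$$\|\Lambda\|\big(1/\sigma+[\![z]\!]\,[\![\bar s]\!]\big)\lesssim XX'+X[\![z]\!].$$

By (7c), the left side is at least $\frac32[\![\lambda]\!]^2-O(\bar X[\![\lambda]\!])$. By (7b), $[\![z]\!]\lesssim[\![\lambda]\!]+\bar X$. Thus $[\![\lambda]\!]^2\lesssim\bar X[\![\lambda]\!]+\bar X^2$, and so $[\![z]\!]\lesssim\bar X$ uniformly in $N$.

Monotonicity now gives $N\|z^N\|_P^2\lesssim\bar X^2\|z^0\|_P^2$. Repeating this estimate on consecutive blocks yields $\|z^k\|_P\le e^{1-k/T}\|z^0\|_P$ with $T\lesssim\bar X^2\lesssim T_0+\omega^{-2}$.

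The unscaled decision error is at most $\sqrt{2\rho}\,\|z^k\|_P$. By (5) and the choice of $z^\circ$,

$$\|z^0\|_P\lesssim\big(\rho^{-1/2}+\sqrt{m\bar\pi}+\sqrt{\delta_{\max}}/\omega\big)R.$$

With (4), this gives the stated prefactor. □

**Example 1.** Given any $W$, take the uniform step sizes $\delta_i=\gamma/\chi$, $\epsilon_i=1/(8\delta_i\|W\|^2)$, and $\rho=1/(8+8\delta_i)$. Proposition 1 gives $T\lesssim\kappa\gamma\chi+\chi^2$. On a path with equal weights, this bound has order $\kappa\gamma D^2+D^4$.

### B. Graded Weights

Take a breadth-first spanning tree of depth at most $D$, and let $h_i$ be the depth of node $i$. For $\theta\in[1/D,1]$, compute from the leaves upward

$$\phi_i=\theta+(1+\theta)\sum_{j\text{ child of }i}\phi_j .$$

Give the edge from $i$ to its parent the weight $2^{-h_i}\phi_i$. With $\delta_*=\gamma\theta e^{\theta D/2}$, set

$$\delta_i=\frac{\delta_*}{1+\phi_i},\qquad \epsilon_i=\frac{4^{h_i}}{72\,\delta_*\phi_i},\qquad \rho=\frac1{8(1+\delta_*)},\qquad\alpha=\frac12. \tag{10}$$

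This tuning depends only on the graph, $\kappa$, $\gamma$, and $\theta$.

**Lemma 2.** *The tuning (10) satisfies (4), $\omega\ge\theta/84$, and $T_0\lesssim\kappa\gamma e^{\theta D/2}/\theta$.*

*Proof.* It suffices to consider scalar node variables. Write $|\lambda|_\phi^2=\sum_i\phi_i\lambda_i^2$. Let $\nabla_i$ be $\lambda_i$ minus the value at the parent of $i$, with $\nabla_i=0$ at the root. Then

$$\sqrt{72\delta_*\epsilon_i}\,(W\lambda)_i=\sqrt{\phi_i}\,\nabla_i-\frac1{2\sqrt{\phi_i}}\sum_{j\text{ child of }i}\phi_j\nabla_j .$$

By the Cauchy-Schwarz inequality, the vector of second terms has norm at most $\frac12|\nabla|_\phi$. Therefore

$$\tfrac14|\nabla|_\phi^2\le72\delta_*\mathcal E(\lambda)\le\tfrac94|\nabla|_\phi^2. \tag{11}$$

The recursion for $\phi$ gives

$$\Omega^2:=\sum_{i\ne\text{root}}\phi_i\lambda_{\text{parent}(i)}^2=\frac{|\lambda|_\phi^2-\theta|\lambda|^2}{1+\theta}.$$

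Hence $|\nabla|_\phi\le2|\lambda|_\phi$. By (11), $\mathcal E(\lambda)\le\frac18|\lambda|_\pi^2$, so (4) holds.

Suppose that $\lambda$ vanishes at the root. Then

$$|\nabla|_\phi\ge|\lambda|_\phi-\Omega\ge\big(1-(1+\theta)^{-1/2}\big)|\lambda|_\phi\ge\tfrac\theta4|\lambda|_\phi,$$

$$\theta|\lambda|^2\le|\lambda|_\phi^2-\Omega^2\le2|\lambda|_\phi|\nabla|_\phi\le\tfrac8\theta|\nabla|_\phi^2 .$$

Thus $\delta_*|\lambda|_\pi^2\le24\theta^{-2}|\nabla|_\phi^2$. Since $\mathcal E$ is unchanged by adding a constant to $\lambda$, (11) gives $\omega^2\ge\theta^2/6912$.

Finally,

$$\sum_i\phi_i=\sum_j\theta\sum_{t=0}^{h_j}(1+\theta)^t\le2me^{\theta D},$$

so $\bar\pi\le3e^{\theta D}/\delta_*$. Substitution into $T_0$ completes the proof. □

**Theorem 1.** *Let the consensus graph have radius at most $D$, where $D\ge2$. The tuning (10) with $\theta=\ln(e+D/(\kappa\gamma))/D$ has a guarantee with $T\lesssim\Psi_1$ and $A\lesssim\sqrt m\,\Psi_1$ on every game satisfying Assumption 1.*

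*Proof.* We have $\theta\in[1/D,1]$ and $e^{\theta D/2}\le\sqrt e+\sqrt{D/(\kappa\gamma)}$. By Lemma 2,

$$T_0+\omega^{-2}\lesssim\kappa\gamma D+\sqrt{\kappa\gamma D}/\theta+\theta^{-2}\lesssim\kappa\gamma D+\theta^{-2}=\Psi_1.$$

Apply Proposition 1. □

**Remark 1.** The factors $2^{-h_i}$ and $4^{h_i}$ need not be stored. If node $i$ keeps $2^{-h_i}u_i$ in place of $u_i$, only the factors $2$ and $\frac12$ between adjacent levels remain in (2).

## IV. A LOWER BOUND FOR ALL TUNINGS

In this section, all hidden constants are absolute. We assume $\kappa\ge2$ and $\gamma\ge3$, and we put $a=2\rho\mu$.

### A. Test Games

The *test game* $(\beta,F)$, with $\beta\in[0,\frac12]$ and $F\in[-1,1]^m$, has scalar variables and is given by

$$K_i=\tfrac\mu2x_i^2+\beta x_iy_i-\tfrac\mu2y_i^2,\qquad \textstyle\sum_iF_ix_i=0,\qquad b=0.$$

It has no copies, and its solution is zero. It satisfies Assumption 1 whenever $\frac1m\sum_iF_i^2\ge\gamma^{-2}$.

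The next lemma finds real eigenvalues of the iteration through a symmetric matrix. Suppose that $\beta>0$ and that $Y=I-MM^T$ is invertible. Define

$$g(\tau)=\frac{a-\tau}{(a-\tau)^2+4\rho^2\beta^2},$$

$$Z(\tau)=4(1-\tau^2)\big(CC^T-\tau g(\tau)BB^T\big)+\tau^2Y^{-1}. \tag{12}$$

**Lemma 3.** *Let $0<|\tau|<1$ and $\nu=(1-\tau)/(1+\tau)$. If $Z(\tau)f=0$ and $B^Tf\ne0$, then some trajectory satisfies $\bar s^k=(1-\alpha+\alpha\nu)^k\bar s^0$ with $\bar s^0\ne0$.*

*Proof.* Use scaled coordinates. Let $H$ act as $2\rho\left[\begin{smallmatrix}\mu&\beta\\-\beta&\mu\end{smallmatrix}\right]$ on each $(x_i,y_i)$ and as zero on $u$. Then

$$J_2=(P+\Sigma)^{-1}P,\qquad J_1=(P+\Sigma+\mathbf H)^{-1}P,\qquad\mathbf H=\operatorname{diag}(H,0).$$

Put $f'=\frac\tau2Y^{-1}f$ and

$$\hat\lambda=(1-\tau)f+f',\qquad \bar\lambda=(1+\tau)f-f',$$

$$\hat{\mathbf p}=-2(1-\tau)(H-\tau I)^{-1}M^Tf,\qquad \bar{\mathbf p}=(1+\tau)\hat{\mathbf p}+2M^Tf'.$$

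Since $M(H-\tau I)^{-1}M^T=gBB^T-CC^T/\tau$, the equation $Z(\tau)f=0$ reads $(1+\tau)M\hat{\mathbf p}=-f'$. Substitution verifies

$$\bar{\mathbf p}=(I+H)\hat{\mathbf p}+2M^T\hat\lambda,\qquad \hat\lambda=\bar\lambda+2M\bar{\mathbf p},$$

$$(I-H)\hat{\mathbf p}=\nu(\bar{\mathbf p}+2M^T\bar\lambda),\qquad \hat\lambda+2M\hat{\mathbf p}=\nu\bar\lambda .$$

These say that $(P-\Sigma)\bar z=(P+\Sigma+\mathbf H)\hat z$ and $(P-\Sigma-\mathbf H)\hat z=\nu(P+\Sigma)\bar z$.

The matrix $P$ is invertible because $Y$ is. For $z=P^{-1}(P+\Sigma)\bar z$ we obtain $J_2z=\bar z$, $J_1(2\bar z-z)=\hat z$, and $z+2(\hat z-\bar z)=\nu z$. So (3) multiplies $z$ by $1-\alpha+\alpha\nu$. Since $\beta>0$, the vector $\bar y$ is a nonzero multiple of the $x$-part of $B^Tf$. □

The first consequence is that the condition $P\succ0$ of [1] leaves no room for enlargement. This differs from the primal-dual hybrid gradient method, whose corresponding condition can be relaxed by a factor $4/3$ [11].

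**Proposition 2.** *Consider a test game with $\beta>0$ and all $F_i\ne0$. If $P$ is invertible and has a negative eigenvalue, then for every $\alpha\in(0,1)$ the decisions diverge exponentially from some initial point.*

*Proof.* The Schur complement $Y$ has a negative eigenvalue, and so does $Z(-1)=Y^{-1}$. Since $BB^T\succ0$ and $g(0)>0$, we have $Z(\tau)\succ0$ for small $\tau<0$. Hence $Z(\tau)$ is singular for some $\tau\in(-1,0)$. Lemma 3 applies with $\nu>1$. □

### B. The Hard Instance

The consensus graph is a *spider*. It has a hub, numbered $0$, and $n$ paths of $D$ nodes each, called *legs*, attached to the hub. Thus $m=nD+1$ and the radius is $D$. For a sufficiently large absolute constant $c_0$, assume

$$\kappa\ge2,\quad\gamma\ge3,\quad\kappa\gamma\ge c_0,\quad D\ge6,\quad 4\mid n,\quad n\ge c_0D(\kappa\gamma D^2+D^4)^2. \tag{13}$$

Choose a finite set $\mathcal V\subset[-1,1]$ that contains $0,\frac12,\sqrt2/\gamma,1$ and at least $m+1$ points of $[0.9,1]$. Take it fine enough that every polynomial of degree at most $n$ has supremum norm on $[-1,1]$ at most twice its maximum modulus on $\mathcal V$.

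The *hard game* is the direct sum of all test games with $\beta\in\{0,\mu,\frac12\}$, $F\in\mathcal V^m$, and $\frac1m\sum_iF_i^2\ge\gamma^{-2}$. Each summand has its own variables and its own constraint row. The hard game satisfies Assumption 1 with $\Delta=0$. The algorithm acts on the summands separately, so a guarantee on the hard game holds on every summand.

In Lemmas 4–6, fix a tuning that has a guarantee $(A,T)$ on the hard game, where

$$A\le e^{\sqrt m},\qquad1\le T\le\kappa\gamma D^2+D^4 .$$

We do not assume $P\succ0$. Put $\tau_0=1/(8T)$.

**Lemma 4.** *We have $CC^T+\frac34\rho\delta\preceq I$ and*

$$\frac{\alpha a}{1+a}\ge\frac1{4T},\qquad 1+a\le7T. \tag{14}$$

*For each summand with $\beta>0$ and all $|F_i|\le\frac12$, the matrix $Z(\tau_0)$ has one negative and $m-1$ positive eigenvalues.*

*Proof.* The determinant of $I-CC^T-t^2\rho\delta$ is a polynomial of degree $m$ in $t^2$. It is therefore nonzero for some $t\in\mathcal V\cap[0.9,1]$. Proposition 2, applied with $F_i\equiv t$, proves the first claim.

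When $\beta=0$, each iteration multiplies $\bar y$ by $1-2\alpha a/(1+a)$. This factor must be at most $e^{-1/T}\le1-1/(2T)$. The first inequality in (14) follows, and it implies $\tau_0\le a/2$.

Now let $\beta>0$ and $|F_i|\le\frac12$. With $Y_0=I-CC^T\succ0$, the first claim gives

$$BB^T\preceq\tfrac13Y_0,\qquad \tfrac23Y_0\preceq Y\preceq I. \tag{15}$$

The matrix $Z(0)=4CC^T$ has a simple zero eigenvalue, with eigenvector $\delta^{-1/2}\mathbf 1$. The derivative $Z'(0)=-4g(0)BB^T$ is negative on this vector. So the asserted inertia holds for small $\tau>0$.

Suppose that $Z(\tau)f=0$ for some $f\ne0$ and $\tau\in(0,\tau_0]$. Then $B^Tf\ne0$, since otherwise $f^TZ(\tau)f>0$. Lemma 3 gives a trajectory with ratio at least $\nu\ge1-2\tau_0>e^{-1/T}$, contrary to the guarantee. The inertia is therefore constant on $(0,\tau_0]$.

For $\beta=\mu$, we have $\frac2{5a}\le g(\tau_0)\le\frac1{2a}$. A negative eigenvalue of $Z(\tau_0)$ requires $\tau_0<4g(\tau_0)\|B\|^2\le2/(3a)$. This gives the second inequality in (14). □

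For a leg $\ell$, let $\mathcal E_\ell(\lambda)=\sum_{i\in\ell}\epsilon_i(W\lambda)_i^2$. The following lemma is proved in the Appendix. It rests on the fact that slow oscillations of many legs can be superposed so that they cancel at the hub for a long time.

**Lemma 5.** *More than $3n/4$ legs $\ell$ satisfy*

$$|\lambda|_\pi^2\le112\,T\,\mathcal E_\ell(\lambda)\qquad\text{for all $\lambda$ supported on }\ell. \tag{16}$$

**Lemma 6.** *Some leg $\ell$ satisfies (16) together with*

$$|\lambda|^2\le1200\,\mu T\,\mathcal E_\ell(\lambda)\qquad\text{for all $\lambda$ supported on }\ell, \tag{17}$$

$$\textstyle\sum_{i\in\ell}\pi_i\lesssim\mu TD/\gamma^2. \tag{18}$$

*Proof.* First take $\beta=\mu$ and $F_i\equiv\frac12$. Given $\lambda$, put $f_0=\delta^{-1/2}\lambda$ and $f=Y_0f_0$. By (15),

$$f^TY^{-1}f\le2|\lambda|_\pi^2,\qquad|C^Tf|^2\le\mathcal E(\lambda),$$

$$|B^Tf|^2\ge\tfrac12|B^Tf_0|^2-|B^TCC^Tf_0|^2\ge\tfrac\rho8|\lambda|^2-\mathcal E(\lambda).$$

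Here $\tau_0g(\tau_0)\le\frac14$ and $\rho g(\tau_0)\ge1/(5\mu)$. Hence $f^TZ(\tau_0)f>0$ implies

$$|\lambda|^2<320\,\mu T\big(2\mathcal E(\lambda)+\tau_0^2|\lambda|_\pi^2\big). \tag{19}$$

By Lemma 4, every two-dimensional subspace contains a vector satisfying (19).

Suppose that three legs satisfy (16) but violate (17). Choose a violating vector on each. Their span contains a two-dimensional subspace on which $(W\lambda)_0=0$, and there $\mathcal E=\sum_\ell\mathcal E_\ell$. On this subspace, (16) bounds the right side of (19) by $1200\mu T\mathcal E(\lambda)\le|\lambda|^2$. This is a contradiction.

Let $S$ be the union of the legs that satisfy both (16) and (17). We have shown that $|S|\ge(3n/4-2)D\ge m/2$.

Next take $\beta=\frac12$, with $F_i=\sqrt2/\gamma$ on $S$ and $F_i=0$ elsewhere. Then $\rho g(\tau_0)\le2\mu$. Write $|\lambda|_S^2=\sum_{i\in S}\lambda_i^2$. A negative direction of $Z(\tau_0)$ gives a vector $\lambda$ with

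$$\mathcal E(\lambda)+\frac{\tau_0^2}4|\lambda|_\pi^2<\frac{\mu}{2T\gamma^2}|\lambda|_S^2. \tag{20}$$

Restrict $\lambda-\lambda_0\mathbf 1$ to a leg in $S$. This does not change $\mathcal E_\ell$. Summing (17) over these legs and using (20) gives

$$|\lambda-\lambda_0\mathbf 1|_S^2\le\frac{600}{(\kappa\gamma)^2}|\lambda|_S^2\le\tfrac14|\lambda|_S^2.$$

Thus $0<|\lambda|_S^2\le4|S|\lambda_0^2$. In the same way, (16) and (20) give

$$\lambda_0^2\sum_{i\in S}\pi_i\le2|\lambda|_\pi^2+224\,T\mathcal E(\lambda)\lesssim\frac{\mu T}{\gamma^2}|S|\lambda_0^2 .$$

Averaging over the legs in $S$ proves (18). □

The three inequalities compete. Inequality (16) forces the masses $\pi_i$ to decay along the leg, (17) requires enough mass far from the hub, and (18) limits the total mass.

**Theorem 2.** *Assume (13). Suppose that a tuning, with arbitrary positive step sizes and weights and $\alpha\in(0,1)$, has a guarantee $(A,T)$ on the hard game with $A\le e^{\sqrt m}$. Then $T\ge c\Psi_1$, where $c>0$ is an absolute constant. If all edge weights are equal, then $T\ge c\Psi_2$.*

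*Proof.* Let $p=2$ if the weights are equal, and $p=1$ in the general case. If $T>\kappa\gamma D^2+D^4$, there is nothing to prove. We may replace $T$ by $\max(T,1)$, because the resulting lower bound exceeds $1$ when $c_0$ is large.

Number the nodes of the leg from Lemma 6 as $1,\dots,D$, starting next to the hub. Let $\mathsf m_j=\sum_{i=j+1}^D\pi_i$. Fix a $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For integers $j\ge0$ and $h\ge1$ with $j+h+2\le D$, take

$$\lambda_i=\psi\big((i-j-1)/h\big)$$

on the leg and zero elsewhere.

On the leg, $(W\lambda)_i$ vanishes for $i\le j$ and for $i=D$. At the remaining nodes, $|(W\lambda)_i|\lesssim W_{ii}/h$. With equal weights it is a multiple of a second difference, so $|(W\lambda)_i|\lesssim W_{ii}/h^2$. Since $\|C\|\le1$, we have $\epsilon_iW_{ii}^2\le\pi_i$. Therefore

$$\mathcal E_\ell(\lambda)\lesssim h^{-2p}\mathsf m_j. \tag{21}$$

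We now follow the classical passage from a Poincaré inequality to exponential tails [12]. Since $\lambda_i=1$ for $i>j+h$, (16) and (21) give $\mathsf m_{j+h}\lesssim Th^{-2p}\mathsf m_j$. For a suitable $h\lesssim T^{1/(2p)}$, this reads $\mathsf m_{j+h}\le\mathsf m_j/e$. With $j_0=\lfloor D/3\rfloor$, iteration and (18) give

$$\mathsf m_{j_0}\lesssim\frac{\mu TD}{\gamma^2}\exp\big(-c'DT^{-1/(2p)}\big)$$

for an absolute constant $c'>0$.

Apply (17) and (21) with $j=h=j_0$. The test vector equals $1$ on at least $j_0$ nodes, so $D\lesssim\mu TD^{-2p}\mathsf m_{j_0}$. Combining the two estimates gives

$$T\gtrsim\kappa\gamma D^p\exp\big(\tfrac{c'}2DT^{-1/(2p)}\big). \tag{22}$$

In particular, $T\gtrsim\kappa\gamma D^p$. If $T\ge D^{2p}$, the proof is complete. Otherwise, (22) gives $DT^{-1/(2p)}\lesssim\ln(e+D^p/(\kappa\gamma))$, which yields the second term of $\Psi_p$. □

**Remark 2.** The tuning in Theorem 2 may use complete knowledge of the game. The direct sum is needed only for this purpose. If the tuning is fixed before the game is revealed, one summand suffices. That game has one scalar variable per team at each node and a single scalar constraint.

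## V. BEYOND PARAMETER TUNING

We now show that the first term of $\Psi_1$ is unavoidable for a broad class of methods, while the second can be removed.

Let $\Phi$ be the map $z^k\mapsto z^{k+1}$ of (3). Halpern's anchored iteration is

$$z^{k+1}=\tfrac1{k+2}z^0+\tfrac{k+1}{k+2}\Phi(z^k). \tag{23}$$

It needs no additional communication. For a nonexpansive map $\Phi$ on a Hilbert space with fixed point $z^*$, it satisfies $\|z^k-\Phi(z^k)\|\le2\|z^0-z^*\|/(k+1)$ [13]. Restarting it to obtain a linear rate is a known technique [14].

For games without copies, a *span method* starts from zero and stores decision vectors and constraint-space vectors at each node. In one round, node $i$ may perform any finite number of the following operations:

- form linear combinations of stored vectors and its own part of $b$;
- apply its payoff gradient or its resolvents;
- apply its constraint matrices or their transposes.

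It then sends stored constraint-space vectors to its neighbors. Its output is a stored decision vector. Started from zero, (3) and (23) are span methods with a bounded number of rounds per iteration.

**Theorem 3.** *(i) On every graph of radius at most $D$, use (10) with $\theta=1/D$ and restart (23) at suitable fixed intervals. The resulting method has a guarantee with $T=O(\kappa\gamma D)$ and $A=O(\sqrt m\,\kappa\gamma D)$ on every game satisfying Assumption 1. The constants depend only on $\Delta$.*

*(ii) Let $\kappa,\gamma,D\ge2$, and take a spider with an even number of legs of length $D$. Suppose that a span method has error at most $Ae^{-k/T}R$ after $k$ rounds, for all $k$ and all games without copies that satisfy Assumption 1. If $A$ and $T$ are independent of the game, then $T\ge\kappa\gamma D/9$.*

*Proof.* (i) The iterates (23) preserve the $\ker C$ component of $u$ and satisfy $\|z^k-z^*\|_P\le\|z^0-z^*\|_P$. Inequality (9) applies to every point with this component. With Lemma 2 and the residual bound above, it gives

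$$\|z^k-z^*\|_P\lesssim\frac{\kappa\gamma D}{k+1}\|z^0-z^*\|_P .$$

Restart after the fixed number of steps that makes this factor at most $1/e$. The prefactor is obtained as in Proposition 1.

(ii) We adapt the chain construction of [6], [7]. The opposing team is used to square the effective condition number.

Split the legs into two equal groups. Call the nodes of depth at least $D/2$ in the two groups *left* and *right*. Each set has $m_1\ge m/5$ nodes, and the two sets are at least $D$ hops apart.

Let the constraint space be $\mathbb R^N$, with $c_i=e_1$. Every node has variables $x_i',y_i'\in\mathbb R^N$ with payoff

$$\tfrac\mu2|x_i'|^2+\tfrac12\langle x_i',y_i'\rangle-\tfrac\mu2|y_i'|^2$$

and constraint term $x_i'/\gamma$. Left and right nodes also have a variable $x_i''$ with payoff $\frac\mu2|x_i''|^2$ and constraint term $\frac12Qx_i''$. The columns of $Q$ are $e_t-e_{t+1}$ for $t<N$, with $t$ odd on the left and even on the right. Assumption 1 holds.

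Put $g_*=1/(\mu+1/(4\mu))\le4\mu$, and let $L_N$ be the Laplacian of the path on $N$ coordinates. Stationarity gives $x_i'=-g_*\lambda/\gamma$, where

$$\Big(\frac{mg_*}{\gamma^2}I+\frac{m_1}{4\mu}L_N\Big)\lambda=-me_1 .$$

Hence $\lambda_t$ is proportional to $\cosh((N+\frac12-t)\varphi)$, with $2\cosh\varphi-2\le80/(\kappa\gamma)^2$. It follows that $\varphi\le9/(\kappa\gamma)$ and $|\lambda_N|\ge e^{-N\varphi}|\lambda_1|$. The displayed matrix has spectrum in a compact subset of $(0,\infty)$ independent of $N$. So $R$ is bounded above, and $|\lambda_1|$ is bounded below, independently of $N$.

Local operations extend the support of constraint-space vectors from coordinate $t$ to $t+1$ only at left nodes when $t$ is odd, and only at right nodes when $t$ is even. After $k$ rounds, these vectors and all stored $x_i'$ therefore vanish beyond coordinate $k/D+2$. For $N=\lfloor k/D\rfloor+3$, the relative error is at least a positive constant times $e^{-k\varphi/D}$. Letting $k\to\infty$ gives $1/T\le\varphi/D$. □

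## VI. CONCLUSIONS AND FUTURE WORK

For smooth, strongly convex-concave games with global equality constraints and bounded dependency out-degree, we have determined the best worst-case time constant of the coordinator-free algorithm. In the parameter range and the sense of Theorem 2, it has order $\Psi_1$. Graded weights attain this order, equal weights force at least $\Psi_2$, and restarted anchoring reaches $\kappa\gamma D$.

The lower bound is a worst case over graphs, and particular graphs may admit faster tunings. We have not treated local constraints, nonsmooth payoffs, or time-varying parameters. Determining the optimal tuning of each individual graph remains open.

## APPENDIX: PROOF OF LEMMA 5

Let $C_\ell$ be the principal submatrix of $C$ on leg $\ell$, and let $\omega_\ell$ be its smallest singular value. Inequality (16) fails exactly when $\omega_\ell^2<1/(112T)$. Suppose that it fails on at least $n/4$ legs, and let $U$ be the union of $n/4$ of them.

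Consider the test games with $\beta=0$, $F_i=t$ on $U$, and $F_i=1$ elsewhere. For $t\in\mathcal V$, these are summands of the hard game. Put $k_0=\lfloor n/40\rfloor$.

*a) Free oscillations.* Take $t=0$, and hold the hub variables at zero. On a leg in $U$, the singular vectors of $C_\ell$ for $\omega_\ell$ span an invariant plane in the scaled $(u,\lambda)$ variables. On this plane, both $2J_1-I$ and $2J_2-I$ act as

$$\mathsf R=\begin{bmatrix}1-4\omega_\ell^2&-2\omega_\ell\\2\omega_\ell&1\end{bmatrix}.$$

Its eigenvalues are $e^{\pm\mathrm i\varphi_\ell}$, where $\cos\varphi_\ell=1-2\omega_\ell^2$.

Start in this plane with $u=0$ and unscaled multiplier $\lambda_\ell^0$. Let $\lambda_\ell^{k,j}$ be the unscaled multiplier of $\mathsf R^j((1-\alpha)I+\alpha\mathsf R^2)^kz^0$. The first application of $\mathsf R$ leaves the multiplier unchanged, so

$$\lambda_\ell^{k,j}=\frac{\operatorname{Re}\big(\zeta_\ell^ke^{\mathrm i(j-1/2)\varphi_\ell}\big)}{\cos(\varphi_\ell/2)}\,\lambda_\ell^0,\qquad \zeta_\ell=1-\alpha+\alpha e^{2\mathrm i\varphi_\ell}. \tag{24}$$

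Moreover,

$$1\ge|\zeta_\ell|^2\ge\cos^2\varphi_\ell\ge1-4\omega_\ell^2\ge e^{-1/(2T)}.$$

*b) Cancellation at the hub.* Superpose these motions with $n/4$ real amplitudes, and start all other variables at zero. In each evaluation of (2), the hub remains at zero provided that $(Wu)_0=0$ and $(W(2\lambda'-\lambda))_0=0$.

Over the iterations $0,\dots,2k_0+1$, these are $8k_0+8<n/4$ homogeneous linear conditions on the amplitudes. Choose a nonzero solution. The superposition is then an exact trajectory of (3) at $t=0$ during these iterations. Its initial error is $R=|\lambda^0|>0$.

*c) Transfer to the decisions.* Keep this initial point and vary $t$. Each evaluation of (2) raises the degree in $t$ by at most two. Thus $\bar x^k(t)$ is a polynomial of degree at most $4k+2\le n$ for $k\le2k_0+1$.

Let $\dot x^k$ be its derivative at $t=0$, restricted to $U$. Bernstein's inequality states that $|f'(0)|\le n\max_{[-1,1]}|f|$ for real polynomials of degree at most $n$. Apply it to the inner product of $\bar x^k(t)$ with each unit vector. The guarantee and the choice of $\mathcal V$ give

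$$|\dot x^k|\le2nAe^{-k/T}|\lambda^0|.$$

Define

$$v^k=\dot x^{k+1}-\Big(1-\frac{2\alpha a}{1+a}\Big)\dot x^k .$$

Then $|v^k|\le4nAe^{-k/T}|\lambda^0|$ for $k\le2k_0$.

To first order in $t$, the updates on $U$ are

$$\bar x^k=x^k-\rho t\lambda^{k,1},\qquad \hat x^k=\frac{\bar x^k-\rho t(\lambda^{k,1}+\lambda^{k,2})}{1+a}.$$

Using (3) and (24), we obtain on each leg

$$\begin{aligned}v_\ell^k&=-\rho\Big[\lambda_\ell^{k+1,1}-\lambda_\ell^{k,1}+\frac{2\alpha}{1+a}\big(\lambda_\ell^{k,1}+\lambda_\ell^{k,2}\big)\Big]\\&=-2\alpha\rho\operatorname{Re}\Big[\zeta_\ell^ke^{\mathrm i\varphi_\ell}\Big(e^{\mathrm i\varphi_\ell}-1+\frac2{1+a}\Big)\Big]\lambda_\ell^0 .\end{aligned}$$

At $k=0$, by (14), the real part satisfies

$$\cos2\varphi_\ell-\cos\varphi_\ell+\frac{2\cos\varphi_\ell}{1+a}\ge\frac1{1+a}-8\omega_\ell^2\ge\frac1{2(1+a)}.$$

Hence $|v^0|\ge\alpha\rho|\lambda^0|/(1+a)\ge|\lambda^0|/(8T)$.

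Every sequence of the form $\operatorname{Re}(\zeta_\ell^kf)$ satisfies the same three-term relation, so

$$|\zeta_\ell|^{2k_0}v_\ell^0=2\operatorname{Re}(\zeta_\ell^{k_0})\,v_\ell^{k_0}-v_\ell^{2k_0}.$$

The legs are disjoint, and therefore

$$\frac{e^{-k_0/(2T)}}{8T}|\lambda^0|\le2|v^{k_0}|+|v^{2k_0}|\le12nAe^{-k_0/T}|\lambda^0|.$$

It follows that

$$\frac{k_0}{2T}\le\sqrt m+\ln(96nT)=O(\sqrt m).$$

On the other hand, (13) gives $k_0/T\gtrsim\sqrt{c_0m}$. This is a contradiction for large $c_0$. □
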